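# Distributed Minimization of Sequences of Convex Functions With Common Minimizers: Constant-Factor Optimality on Every Broadcast Network With Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study agents that minimize a sum of private, time-varying convex functions by one-way broadcasts. The functions are Lipschitz, their minimum values are known, and they share a minimizer that may drift along a path of finite length. Links are error-free but otherwise arbitrary: directed, time-varying, unbalanced, and unknown. We give a deterministic subgradient method that uses no identifiers, degrees, or problem constants and keeps $O(\log i)$ vectors at time $i$. On every network, its worst-case total squared error is within an absolute constant of that of the best algorithm that knows the network and sends unlimited messages. If the dimension is at least the horizon, the same holds for every monotone norm of the errors, with factor 12. The estimates converge, without an interior-point assumption, on every network where asymptotic minimization can be guaranteed. We also show that logarithmic memory is necessary for deterministic methods that handle vectors only through linear combinations and inner products. For large horizons $T$ and dimension at least $2T+2$, such a method with $m$ stored vectors loses a factor $\Omega(T^{1/(4m+4)})$ on some two-agent network. For $m\ge9$, a version of our method loses only $O(T^{2/(m-8)})$.**

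***Index Terms*—Adaptive projected subgradient method, broadcast gossip, directed networks, memory lower bounds, minimax optimality.**

## I. Introduction

In source localization and distributed adaptive filtering, each measurement gives one agent a convex function that vanishes at the unknown parameter. Measurements keep arriving, so every agent needs an estimate that fits the current functions of the whole network. On a wireless channel, a transmitter typically learns neither who received its message nor when.

Cavalcante, Rogers, Jennings, and Yamada [1] approached this problem by combining the adaptive projected subgradient method [2], [3] with broadcast gossip [4]. They proved asymptotic minimization and consensus for mixing matrices that are nonexpansive in mean square and that contract disagreement at bounded intervals. The first condition forces the network to be balanced on average. Convergence of the estimates requires an interior-point condition as well. Their analysis leaves open how well a given network can do, and whether agents that know nothing about it can do that well.

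Later work removes some of these restrictions in other settings. Subgradient-push [5] handles fixed costs on time-varying directed graphs, but needs out-degrees. The method in [6] avoids out-degrees for fixed smooth costs, but needs identifiers and one extra scalar per agent in each message. Neither assumes a common minimizer, and both have bounds that can be exponential in the number of agents. Closest in spirit to our method is cutting-plane consensus [7], which converges for fixed constraints on jointly strongly connected digraphs. Its guarantee is asymptotic, and its messages contain as many planes as the dimension. The regret bounds in [8] adapt to delays, but rely on forwarding the individual subgradients. Centralized methods can even have summable errors [9], [10], with dimension-dependent bounds.

We determine the attainable errors for the problem of [1] on every network, up to an absolute constant, in high dimension. As in [1], the local functions have known minimum values and common minimizers; we take them to be Lipschitz. Divide time into *epochs*, each just long enough for every agent with data to reach every agent. We prove three results.

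1. A single algorithm keeps the sum of the squared peak errors of the epochs below $140L^2R^2$. Here $L$ bounds the sum of the local Lipschitz constants, and $R$ bounds the initial distance plus the drift. The bound involves neither the number of agents, nor the dimension, nor a mixing rate (Theorem 1).
2. Any profile of peak errors with squared sum $L^2R^2$ can be forced, in expectation, on any algorithm, given one dimension per nonzero peak (Theorem 2).
3. For deterministic coordinate-free methods in high dimension, staying within a constant of this optimum on all networks for $T$ steps takes $\Theta(\log T)$ stored vectors (Theorems 1 and 3).

Several ingredients are borrowed. Our fusion step is optimal quadratic averaging [11], which reformulates geometric descent [12]. Anchoring iterates to an earlier point goes back to Haugazeau (see [13]). Adopting the state with the most accumulated progress recalls the longest-chain rule [14], and geometrically spaced snapshots are standard for data streams [15]. Theorem 2 uses the usual block argument for delays (cf. [16]), and Theorem 3 uses a resisting oracle [17]. The memory bounds in [18] concern a different problem, query complexity, in a more general model of computation. The two main new steps are Lemma 2, which gives anonymous agents a common anchor at every scale, and Lemma 3, which shows that a small memory must forget at some scale.

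Section II states the problem, and Section III presents the algorithm. Section IV gives the lower bounds, and Section V treats broadcast gossip. The longer proofs are in the appendices.

## II. Preliminaries

### A. Basic Tools

We work in $\mathbb R^M$ with the Euclidean norm. The orthogonal projection onto a subspace $V$ is $P_V$. Intervals of time contain only integers.

A *record* is a pair $c=(h,e)\in\mathbb R^M\times[0,\infty)$, and $e$ is its *energy*. Records are ordered by energy, with ties broken lexicographically. We set
$$q_c(x):=\|x-h\|^2+e,$$
and we say that $(h',e')$ *covers* $(h,e)$ if $\|h'-h\|^2\le e'-e$.

*Fact 1 (cf. [11]):* Let $\mathcal A$ be a nonempty finite set of records, and let $F:=\max_{c\in\mathcal A}q_c$. The *fusion* $\bar c=(\bar h,\bar e):=(\arg\min F,\min F)$ covers every record in $\mathcal A$, and $q_{\bar c}\le F$ everywhere.

The first claim is the inequality $q_c(\bar h)\le\bar e$. The second holds because $F-\|\cdot\|^2$ is convex. Since $0\in\partial F(\bar h)$, the vector $\bar h$ is a convex combination of the vectors in $\mathcal A$. Its weights can be computed from their energies and inner products.

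### B. Problem Formulation

A *network* consists of a set $\mathcal N$ of $N$ agents, a nonempty set $\mathcal I\subset\mathcal N$ of *informed* agents, and directed edge sets $\mathcal E[i]$, $i\ge0$, containing all self-loops. The case $\mathcal I=\mathcal N$ is allowed.

At time $i$, agent $k$ first commits to an estimate $h_k[i]$. It then gains access to a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$, which is identically zero if $k\notin\mathcal I$. Finally, it broadcasts a message, which is received by the agents $l$ with $(k,l)\in\mathcal E[i]$. The known minimum values have been subtracted, so every local function attains the value zero. The global function and the error are
$$\Theta[i]:=\sum_{k\in\mathcal N}\Theta_k[i],\qquad \ell[i]:=\max_{k\in\mathcal N}\Theta[i](h_k[i]).$$

*Definition 1 ($(L,R)$-problem):* Each $\Theta_k[i]$ is $L_k[i]$-Lipschitz with $\sum_kL_k[i]\le L$, and there are points $y[i]$ such that
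$$\Theta[i](y[i])=0,\qquad \|y[0]\|+\sum_{i\ge0}\|y[i+1]-y[i]\|\le R.$$

In the terminology of [1], the functions are spatially related. If $y[i]$ is constant, they are also temporally related.

*Definition 2 (Epochs):* Agent $l$ *reaches* agent $k$ during $[s,t)$ if there are agents $l=k_s,\dots,k_t=k$ with $(k_i,k_{i+1})\in\mathcal E[i]$ for $s\le i<t$. Set $t_0=0$. Let $t_{j+1}$ be the least $t>t_j$ such that every informed agent reaches every agent during $[t_j,t)$. The $j$th *epoch* is $W_j:=[t_j,t_{j+1})$. If no such $t$ exists, then $t_{j+1}=\infty$ and $W_j$ is the last epoch.

Epochs appear only in the analysis. The agents do not know them.

## III. Proposed Algorithm

Each agent attaches an energy to its estimate. A subgradient step of length $s$ adds $s^2$ to the energy, and agents adopt the greatest record they hear. The energy stays bounded, so the steps are square summable.

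This alone does not control disagreement well enough. In $D$ steps an estimate can travel a distance $Ds$ while gaining energy only $Ds^2$. Fusing with an old record converts the squared displacement into energy. However, all agents must use the *same* old record, and they do not know how old it should be. We therefore keep, at every scale, the least record above a round value of the energy.

Fix an integer $b\ge2$, and define the thresholds
$$\mathcal T(e):=\{nb^\kappa:\ n,\kappa\in\mathbb Z,\ \ e-2b^\kappa<nb^\kappa\le e\}.$$
To *prune* a finite set of records with highest energy $e$, keep its greatest record and, for each $\theta\in\mathcal T(e)$, its least record of energy at least $\theta$.

A *$p$-digit number* has the form $nb^\kappa$ with integers $\kappa$ and $0\le n<b^p$. Let $\lceil x\rceil_p$ be the least such number that is at least $x$. Then $\lceil x\rceil_p\le(1+b^{1-p})x$. Given a horizon $T\le\infty$, choose integers $1\le p[0]\le p[1]\le\cdots$ with
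$$\sum_{i<T}b^{1-p[i]}\le\ln2. \tag{1}$$
The *default parameters* are $T=\infty$, $b=2$, and $p[i]=1+\lceil2\log_2(i+2)\rceil$.

*Algorithm 1:* Every agent starts inactive, with $\mathcal A_k[0]=\{(0,0)\}$. At time $i$, agent $k$ does the following.

1. Let $(h_k[i],e_k[i])$ be the greatest record in $\mathcal A_k[i]$.
2. If $\Theta_k[i](h_k[i])>0$, become active permanently, take $g\in\partial\Theta_k[i](h_k[i])$, and set
$$s_k[i]=\frac{\Theta_k[i](h_k[i])}{\|g\|},\qquad c'=\Big(h_k[i]-s_k[i]\frac g{\|g\|},\ e_k[i]+s_k[i]^2\Big).$$
Otherwise set $s_k[i]=0$ and $c'=(h_k[i],e_k[i])$.
3. If active, compute the fusion $(\bar h,\bar e)$ of $\mathcal A_k[i]\cup\{c'\}$ and *issue* the record $(\bar h,\lceil\bar e\rceil_{p[i]})$.
4. Broadcast $\mathcal A_k[i]$ together with the issued record, if any.
5. Obtain $\mathcal A_k[i+1]$ by pruning the union of the received messages, including the agent's own.

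Let $\mathcal C[i]$ consist of $(0,0)$ and all records issued before time $i$, and let $H[i]$ be their highest energy.

*Lemma 1:* On an $(L,R)$-problem, (1) implies $H[i]\le2R^2$ for all $i\le T$.

*Lemma 2:* If $t_{j+3}\le i,i'\le n<\infty$, then for all agents $k,l$,
$$\|h_k[i]-h_l[i']\|^2\le4(b+1)\big(H[n]-H[t_j]\big).$$

*Proof:* Both lemmas are proved in Appendix I. ∎

*Theorem 1:* Run Algorithm 1, with parameters satisfying (1), on any network and any $(L,R)$-problem.

1) *(Peak errors):* Let $\rho_j:=\sup\{\ell[i]:i\in W_j,\ i<T\}$, with $\sup\emptyset=0$. Then
$$\sum_j\rho_j^2\le70\,b\,L^2R^2. \tag{2}$$

2) *(Memory):* $|\mathcal A_k[i]|\le2p[i]+5$.

3) *(Convergence):* If $T=\infty$ and there are infinitely many epochs, then $\ell[i]\to0$, all estimates converge to one point $\hat h$, and $\Theta[i](\hat h)\to0$.

*Proof:* See Appendix II. ∎

*Remark 1 (On Theorem 1):*

1) With the default parameters, the constant in (2) is 140, and an agent keeps at most $4\log_2(i+2)+9$ records. The theorem holds for each realization, so the functions and links may depend on past estimates.

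2) *(Fixed memory)* For $m\ge9$ and finite $T$, take $p=\lfloor(m-5)/2\rfloor$ and $b=\lceil(2T)^{1/(p-1)}\rceil$. Then (1) holds, at most $m$ records are kept, and the constant in (2) is at most $140(2T)^{2/(m-8)}$.

3) *(Inconsistent data)* Suppose that $y[i]$ is only within distance $\nu_i$ of the zero set of each $\Theta_k[i]$, with $\sum_i\nu_i^2<\infty$. The theorem then holds with $R$ replaced by $\sqrt2R+2(\sum_i\nu_i^2)^{1/2}$; see Appendix I. We do not claim that this noise term is optimal.

## IV. Limits of Performance

### A. Arbitrary Algorithms

In this subsection an algorithm may be randomized, know the network, and transmit entire functions. The only restriction is that information travels along the edges.

*Theorem 2:* Fix a network. Assign a number $r_j\ge0$ to each epoch, with $\sum_jr_j^2\le R^2$ and at most $M$ of the numbers nonzero. There is a random $(L,R)$-problem with a constant minimizer on which every algorithm satisfies
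$$\mathbb E\,\ell[i]\ge Lr_j\qquad\text{for all }j\text{ and all }i\in W_j.$$

*Proof:* For each epoch there are $l_j\in\mathcal I$ and $k_j\in\mathcal N$ such that nothing $l_j$ observes in $W_j$ can affect $h_{k_j}[i]$ for $i\in W_j$. If $|W_j|=1$, any pair works. If $1<|W_j|<\infty$, take a pair for which $l_j$ does not reach $k_j$ during $[t_j,t_{j+1}-1)$. If $W_j$ is infinite, one of the finitely many pairs is never connected after $t_j$.

For the epochs with $r_j>0$, take orthonormal vectors $u_j$ and independent uniform signs $\sigma_j$. Set
$$\Theta_{l_j}[i](h)=L\,|\langle u_j,h\rangle-\sigma_jr_j|,\qquad i\in W_j,$$
and let all other functions vanish. The point $\sum_j\sigma_jr_ju_j$ is a common minimizer of norm at most $R$. For $i\in W_j$, the estimate $h_{k_j}[i]$ is independent of $\sigma_j$. The claim follows from $|x-r_j|+|x+r_j|\ge2r_j$. ∎

*Corollary 1:* Use the default parameters, fix any network, and take worst cases over $(L,R)$-problems with $L,R>0$.

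1) Let $D=\sup_j|W_j|$. In every dimension, Algorithm 1 has $\sum_i\ell[i]^2\le140DL^2R^2$, and every algorithm has worst-case $\mathbb E\sum_i\ell[i]^2\ge DL^2R^2$.

2) Let $\Psi$ be a seminorm of $(\ell[0],\dots,\ell[n-1])$ that is monotone on nonnegative vectors, and let $M\ge n$. The worst-case value of $\Psi$ for Algorithm 1 is at most 12 times the worst-case value of $\mathbb E\Psi$ for any algorithm.

3) If there are finitely many epochs, no algorithm guarantees $\ell[i]\to0$.

*Proof:* For 1), use (2), and apply Theorem 2 with a single $r_j=R$. For 2), take the peaks $\rho_j$ of any run of Algorithm 1. Apply Theorem 2 with $r_j=\rho_j/(12L)$ on the epochs meeting $[0,n)$, and use Jensen's inequality. For 3), put $r_j=R$ on the last epoch. Agent $k_j$ behaves identically for both signs and cannot approach both zero sets. ∎

### B. Algorithms With Limited Memory

Let $\mathcal G_D$ be the network with $\mathcal N=\{1,2\}$ and $\mathcal I=\{1\}$ whose only edge besides the loops is $(1,2)$, present when $D$ divides $i+1$. Its epochs are $W_j=[jD,(j+1)D)$. Agent 1 receives no feedback, so it cannot learn $D$.

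*Definition 3 ($m$-vector method):* This is a deterministic method on the networks $\mathcal G_D$ with the following properties.

1. Agent 1 starts with no vectors and carries at most $m$ vectors from one time to the next.
2. At each time it may request finitely many values and subgradients. Its query points, broadcast vectors, and stored vectors are linear combinations of the vectors it holds.
3. The coefficients are arbitrary functions of the time, of $T,L,R$, and of all function values and inner products seen so far. Inner products can be taken only between vectors held simultaneously.
4. The estimate of agent 2 lies in the span of all vectors it has received. This agent has unlimited memory and may know $D$.

The method of [1], started at the origin with deterministic step sizes and scalar mixing weights, has $m=1$. Algorithm 1 also fits the definition, since distinct records have distinct energies on $\mathcal G_D$.

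*Theorem 3:* Let $m\ge1$, $T\ge8^{4m+4}$, and $M\ge2T+2$. For every $m$-vector method there are $D<T$ and a $(1,1)$-problem with a constant minimizer such that, on $\mathcal G_D$,
$$\sum_{i<T}\ell[i]^2\ge10^{-5}\,T^{1/(4m+4)}\,D.$$

*Proof:* See Appendix III. ∎

The optimum on $\mathcal G_D$ lies between $D$ and $140D$. Hence, in dimension $M\ge2T+2$, an $m$-vector method that guarantees $\sum_{i<T}\ell[i]^2\le CD$ for all $D$, with $C\ge1$, needs
$$4m+4\ge\frac{\ln T}{\ln(10^5C)}.$$
Together with Remark 1.2, Theorem 3 shows that the loss caused by storing $m\ge9$ vectors grows as $T^{\Theta(1/m)}$.

## V. Application to Broadcast Gossip

In the model of [1], [4], one uniformly chosen agent transmits at each time to its out-neighbors in a range graph. We allow this graph to be directed and to depend on the past, as it may for mobile agents with unequal transmit powers. The transmitter is chosen independently of the past, the current functions, and the current range graph.

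*Corollary 2:* Suppose that the range graphs are strongly connected and that every realization is an $(L,R)$-problem. Let $\Delta$ be the diameter if the graph is fixed, and $\Delta=N-1$ otherwise. With the default parameters, all estimates converge almost surely to a common point, and
$$\mathbb E\sum_i\ell[i]^2\le280\,N(\Delta\ln2+2\ln N)\,L^2R^2.$$

*Proof:* Let $\tau_i\ge1$ be the time needed, starting at $i$, for every agent to reach every agent. Condition on everything that precedes the choice of the transmitter at time $i$.

At each step, with probability at least $1/N$, a message advances along a fixed shortest path or, for varying graphs, reaches a new agent. The time for one pair is therefore dominated by a sum of $\Delta$ independent geometric variables $X$ of mean $N$. Since $\mathbb E\exp(X/(2N))\le2$, summing over pairs and using Jensen's inequality bounds the conditional mean of $\tau_i$ by $2N\ln(N^22^\Delta)$. In particular, all epochs are finite almost surely, which gives convergence.

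Let $\mu_i$ be the increase at time $i$ of the running maximum of $\ell^2$, restarted from zero in each epoch. Then $\sum_i\ell[i]^2\le\sum_i\mu_i\tau_i$ and $\sum_i\mu_i=\sum_j\rho_j^2$. Each $\mu_i$ is determined before the transmitter at time $i$ is chosen. Take expectations and use (2). ∎

For comparison, averaging is well known to be slow on unbalanced digraphs. Let $N\ge3$, let everyone hear agent 1, and let agent $k+1$ be heard only by agent $k$. Give agent $N$ the function $|h-1|$ and the others zero. Run the recursion of [1] from the origin, with unit step size and mixing parameter $1/2$. This graph lies outside the hypotheses of [1].

Write $x_k=\mathbb Eh_k[i]$ for $k<N$, and set $x_N=1$. In one step, $x_1$ increases by $(x_2-x_1)/(2N)$, and $x_k$ increases by $(x_1+x_{k+1}-2x_k)/(2N)$ for $1<k<N$. Thus $\sum_{k<N}2^{1-k}x_k$ increases by $2^{1-N}(1-x_1)/N$. It follows that $x_1\le1/2$ for the first $N2^{N-2}$ steps, so
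$$\mathbb E\sum_i\ell[i]^2\ge N2^{N-4}.$$
On the same problem, Corollary 2 gives $O(N^2)$.

## VI. Conclusion

For Lipschitz convex functions with known minimum values and common minimizers, the epochs of a network determine its best worst-case total squared error up to an absolute constant. In high dimension they determine every monotone norm of the errors in the same sense. Anonymous agents attain these limits by one-way broadcasts of logarithmically many vectors, and deterministic coordinate-free methods cannot do so with fewer, up to a constant factor, in high dimension.

The exact exponent of the memory tradeoff remains open, as does the tradeoff for randomized methods or methods with access to coordinates. Our lower bounds use time-varying functions and make no claim about fixed costs.

## Appendix I
## Proofs of Lemmas 1 and 2

We use three observations.

(a) An issued record covers all records in the issuer's set. It therefore either equals the issuer's greatest record or has strictly higher energy. Its energy is at least $e_k[i]+s_k[i]^2$.

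(b) Since $0\in\mathcal T(e)$ for all $e$, induction shows that $(0,0)$ is always kept and is covered by every issued record. It is the only record of energy zero.

(c) The greatest record cannot decrease along a path in the network. At time $i$, the greatest record of $\mathcal C[i]$ is held by an informed agent, which can be taken active unless that record is $(0,0)$. Consequently,
$$e_k[i]\ge H[t_j]\qquad\text{for all }k\text{ and all }i\ge t_{j+1}. \tag{3}$$

*(Proof of Lemma 1):* Let $R_i=\|y[0]\|+\sum_{t<i}\|y[t+1]-y[t]\|$ and $\pi_i=\prod_{t<i}(1+b^{1-p[t]})$. By (1), $\pi_i\le2$ for $i\le T$. It suffices to prove
$$q_c(y[i])\le\pi_iR_i^2\qquad\text{for all }c\in\mathcal C[i].$$
This is clear for $i=0$. Suppose that Step 2 changes $c=(h,e)$ into $c'$ by a step of length $s$. The subgradient inequality gives $\langle g,h-y[i]\rangle\ge s\|g\|$, so
$$q_{c'}(y[i])=q_c(y[i])+2s\Big(s-\frac{\langle g,h-y[i]\rangle}{\|g\|}\Big)\le q_c(y[i]). \tag{4}$$
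Fusion preserves the bound by Fact 1, and rounding multiplies it by at most $1+b^{1-p[i]}$. Finally, $\sqrt{q_c}$ is 1-Lipschitz, which lets us pass from $y[i]$ to $y[i+1]$. ∎

For Remark 1.3, the last term in (4) is at most $2s\nu_i\le s^2/2+2\nu_i^2$. Repeat the induction with $\tilde q_c:=q_c-e/2$. Fusion preserves upper bounds on $\tilde q$ because it does not lower the energy. We obtain
$$\tilde q_c(y[i])\le\pi_i\Big(R_i+\big(2\textstyle\sum_{t<i}\nu_t^2\big)^{1/2}\Big)^2,$$
and $e\le2\tilde q_c$ gives Lemma 1 with the stated radius. The proof of Theorem 1 uses the points $y[i]$ only through that lemma.

*(Proof of Lemma 2):* Put $\delta=H[n]-H[t_j]$. Let $w\ge\delta$ be an integer power of $b$, and let $\theta=w\lfloor H[t_j]/w\rfloor$. Then
$$H[n]-\theta<w+\delta\le2w,$$
so $\theta\in\mathcal T(e)$ for every $e\in[\theta,H[n]]$.

Let $a$ be the least record of $\mathcal C[n]$ with energy at least $\theta$. Its energy is at most $H[t_j]$. Any set that contains $a$ and is pruned before time $n$ has highest energy in $[\theta,H[n]]$. Therefore $a$ is never discarded before time $n$.

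We claim that every agent holds $a$ throughout $[t_{j+2},n]$. This is clear if $a=(0,0)$. Otherwise, when $a$ is first issued, its energy strictly exceeds that of its issuer, by (a). By (3), this happens before $t_{j+1}$. An informed agent thus holds $a$ at time $t_{j+1}$ and reaches every agent by $t_{j+2}$, which proves the claim. In particular, every record issued during $[t_{j+2},n)$ covers $a$.

Let $c^*$ be the greatest record of $\mathcal C[t_{j+2}]$. If $c^*\ne(0,0)$, an active agent holding it issues a record $c^{**}\ge c^*$ at time $t_{j+2}$. If $c^*=(0,0)$, then $a=c^*$, and we set $c^{**}=a$. In both cases $c^{**}$ covers $a$.

At any time in $[t_{j+3},n]$, the greatest record of each agent is at least $c^{**}$. Either it equals $c^{**}$, or it exceeds $c^*$ and so was issued during $[t_{j+2},n)$. Hence it covers $a$. All the estimates in question therefore lie within distance $\sqrt{w+\delta}$ of the vector of $a$, and their squared mutual distances are at most $4(w+\delta)$. The infimum of the admissible $w$ is at most $b\delta$. ∎

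## Appendix II
## Proof of Theorem 1

*(Proof of Part 1):* Put $H_j=H[\min\{t_j,T\}]$, where $H[\infty]$ denotes the limit, and put $H_j=0$ for $j<0$. Let $i\in W_j$ with $i<T$. By (a) and (3),
$$s_l[i]^2\le H_{j+1}-H_{j-1}.$$
By Lemma 2 if $j\ge3$, and by (b) if $j<3$,
$$\|h_k[i]-h_l[i]\|^2\le4(b+1)(H_{j+1}-H_{j-3}).$$
The Lipschitz property gives
$$\Theta_l[i](h_k[i])\le L_l[i]\big(s_l[i]+\|h_k[i]-h_l[i]\|\big).$$
Summing over $l$, we find
$$\rho_j\le L\Big(\sqrt{H_{j+1}-H_{j-1}}+2\sqrt{(b+1)(H_{j+1}-H_{j-3})}\Big).$$
By Lemma 1, the two energy differences sum over $j$ to at most $4R^2$ and $8R^2$, respectively. Minkowski's inequality yields
$$\sum_j\rho_j^2\le\big(2+\sqrt{32(b+1)}\big)^2L^2R^2\le70\,b\,L^2R^2.$$

*(Proof of Part 2):* All energies in $\mathcal C[i]$ are $p$-digit numbers with $p=p[i]$. Let $e$ be the highest energy in the set being pruned. The case $e=0$ is trivial, so let $b^\kappa\le e<b^{\kappa+1}$. We group the thresholds by their spacing.

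- Spacings larger than $b^\kappa$ give nonpositive thresholds, which select $(0,0)$.
- The spacings $b^{\kappa-p},\dots,b^\kappa$ give two thresholds each.
- Smaller spacings give thresholds in $(e-b^{\kappa-p},e]$. This interval lies above $b^{\kappa-1}$, where all $p$-digit numbers are multiples of $b^{\kappa-p}$. These thresholds all select the least record of energy $e$.

Counting also the greatest record, at most $2p+5$ records remain.

*(Proof of Part 3):* By (2), $\ell[i]\to0$. Since $H$ is nondecreasing and bounded, Lemma 2 shows that the estimates form Cauchy sequences with a common limit $\hat h$. Finally, $\Theta[i](\hat h)\le\ell[i]+L\|\hat h-h_k[i]\|\to0$. ∎

## Appendix III
## Proof of Theorem 3

We first find a time scale at which a small memory retains little of a sum of recent inputs. We then bend those inputs toward a common direction without changing anything that agent 1 observes.

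*Lemma 3:* Let $d\ge1$ and $\beta\ge8$ be integers, let $T=\beta^{4d}$, and let $u_0,\dots,u_{T-1}$ be orthonormal. Suppose that subspaces $V_i$ satisfy
$$V_0=\{0\},\qquad V_{i+1}\subset U_i:=V_i\oplus\mathbb Ru_i,\qquad\dim V_i\le d.$$
Then there are a divisor $D<T$ of $T$ and sets $S_j\subset W_j=[jD,(j+1)D)$, $0\le j<T/D$, with $\sum_j|S_j|\ge T/4$, such that $a_j:=\sum_{t\in S_j}u_t$ satisfies
$$\|P_{U_i}a_j\|^2\le22D/\beta\qquad\text{for all }i\in W_j.$$

*Proof:* Write $P_i=P_{V_i}$. For $s\le t$ we have $V_t\subset V_s\oplus\operatorname{span}\{u_s,\dots,u_{t-1}\}$. Hence
$$P_tx=P_tP_sx+P_t\sum_{s\le i<t}\langle x,u_i\rangle u_i. \tag{5}$$
In particular, the contractions $P_t:V_s\to V_t$ compose over adjacent intervals.

*Choice of scale.* For $I=[s,t)$, let $v_n(I)$ be the largest factor by which $P_t$ multiplies $n$-dimensional volume in $V_s$. Set $v_0=1$, and $v_n=0$ if $n>\dim V_s$. These factors are at most one and are submultiplicative over adjacent intervals. Therefore
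$$r(I):=\max\{n:v_n(I)\ge1/4\}\in\{0,\dots,d\}$$
does not decrease on passing to a subinterval.

Let $\bar r_\kappa$ be the mean of $r$ over the partition of $[0,T)$ into intervals of length $\beta^\kappa$. The $2d$ differences $\bar r_\kappa-\bar r_{\kappa+2}$ with even $\kappa<4d$ sum to at most $d$, so one is at most $1/2$. Fix that $\kappa$. Call the intervals of lengths $\beta^\kappa$, $D:=\beta^{\kappa+1}$, and $\beta^{\kappa+2}$ *blocks*, *epochs*, and *frames*. At least half of the blocks $J$ satisfy $r(J)=r(K)$, where $K$ is the frame containing $J$.

Put $\gamma=4^{-4/\beta}$, so that $\gamma\ge1/2$ and $1-\gamma^2\le12/\beta$. Call an epoch $W\subset K$ *good* if $v_{r(K)}(W)\ge\gamma$. The product of these factors over the $\beta$ epochs of $K$ is at least $1/4$, so fewer than a quarter of them are not good. Call a block $J\subset K$ *good* if its epoch is good and $r(J)=r(K)$. Let $S_j$ be the union of the good blocks in $W_j$. Then $\sum_j|S_j|\ge T/4$.

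If $W_j$ is not good, then $a_j=0$. Otherwise write $W_j=[s,t)$, $a=a_j$, and $n=r(K)$. Choose an $n$-dimensional subspace $X_s\subset V_s$ on which $P_t$ has volume factor at least $\gamma$, and set $X_i=P_iX_s$. For $s\le i\le i'\le t$, the volume factor of $P_{i'}:X_i\to X_{i'}$ is also at least $\gamma$. We bound the components of $P_ia$ along and orthogonal to $X_i$.

*Component along $X_i$.* The singular values of $P_i:X_s\to X_i$ are at most one and have product at least $\gamma$, so each is at least $\gamma$. Passing to the adjoint, every unit vector $v\in X_i$ has $\|P_{X_s}v\|\ge\gamma$. Since $a\perp X_s$,
$$\|P_{X_i}a\|^2\le(1-\gamma^2)\|a\|^2\le12D/\beta. \tag{6}$$

*Component orthogonal to $X_i$.* Let $\phi_i=\operatorname{dist}(P_ia,X_i)$, so $\phi_s=0$. By (5), for $i\le i'$,
$$\phi_{i'}\le\operatorname{dist}(P_{i'}P_ia,X_{i'})+|S_j\cap[i,i')|^{1/2}. \tag{7}$$
The first term on the right is always at most $\phi_i$.

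If $[i,i')$ is a good block, that term is at most $\phi_i/2$. Indeed, suppose $\phi_i>0$. The volume factor of $P_{i'}$ on the $(n+1)$-dimensional space $X_i+\mathbb RP_ia$ is at least $\gamma\operatorname{dist}(P_{i'}P_ia,X_{i'})/\phi_i$. It is less than $1/4$ because $r([i,i'))=n$, and $\gamma\ge1/2$.

On the other blocks, the second term in (7) vanishes. By induction, $\phi_i\le2\sqrt{D/\beta}$ at block boundaries, and so $\phi_i\le3\sqrt{D/\beta}$ throughout the epoch. Together with (6), this gives
$$\|P_{U_i}a\|^2\le12D/\beta+9D/\beta+1\le22D/\beta.\qquad∎$$

We now prove the theorem. Put $d=m+1$ and $\beta=\lfloor T^{1/(4d)}\rfloor\ge\frac89T^{1/(4d)}$. It suffices to replace $T$ by $\beta^{4d}$ and prove the lower bound $\beta D/67584$. Throughout, the subgradient returned at a minimizer is zero.

*(Step 1: A reference run):* Take orthonormal vectors $u_0,\dots,u_{T-1}$ and set
$$z_i=\frac1{2\sqrt T}\sum_{t<i}u_t.$$
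Run the rules of agent 1 on the functions $\|h-z_{i+1}\|$, $0\le i<T$. Let $V_i$ be the span of $z_i$ and the vectors carried into time $i$. Every vector handled at time $i$ lies in $U_i=V_i\oplus\mathbb Ru_i$, so Lemma 3 applies. With its $D$ and $a_j$, set
$$\zeta=\sqrt2\,z_T,\qquad\alpha_j=\sqrt{\beta/(44D)}\,a_j.$$
Then
$$\|P_{U_i}\zeta\|^2\le\tfrac12,\qquad\|P_{U_i}\alpha_j\|^2\le\tfrac12\qquad(i\in W_j). \tag{8}$$

*(Step 2: Bending the run):* Choose an orthonormal family in $\mathbb R^M$ consisting of $f$, $f'$, vectors $f_j$ for $j<T/D$, and vectors $n_i$ for $i<T$. We construct linear isometries $Q_i:U_i\to\mathbb R^M$ that agree with $Q_{i-1}$ on $V_i$. For $i\in W_j$, the range of $Q_i$ will lie in $\operatorname{span}\{f,f_0,\dots,f_j,n_0,\dots,n_i\}$, and
$$\langle Q_iv,f\rangle=\langle v,\zeta\rangle,\qquad\langle Q_iv,f_j\rangle=\langle v,\alpha_j\rangle\qquad(v\in U_i). \tag{9}$$

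On $V_i$, these identities hold by induction. At the start of an epoch, the second one holds because both sides vanish. It remains to define $Q_iu_i$.

Let $\tilde V$ be the image of $V_i$. For $x=\lambda f+\lambda'f_j$, put $\xi=\lambda\zeta+\lambda'\alpha_j$. By (9) on $V_i$, we have $\|P_{\tilde V}x\|=\|P_{V_i}\xi\|$. By (8),
$$\|P_{V_i}\xi\|^2+\langle u_i,\xi\rangle^2=\|P_{U_i}\xi\|^2\le\tfrac12(|\lambda|+|\lambda'|)^2\le\|x\|^2.$$
Thus $|\langle u_i,\xi\rangle|\le\|x-P_{\tilde V}x\|$. The map $x-P_{\tilde V}x\mapsto\langle u_i,\xi\rangle$ is therefore a well-defined linear functional of norm at most one on a subspace of $\tilde V^\perp$. Let $w$ be the vector of that subspace that represents it, and set
$$Q_iu_i=w+\sqrt{1-\|w\|^2}\,n_i.$$
This is a unit vector orthogonal to $\tilde V$. It lies in the required span and satisfies (9).

*(Step 3: The problem):* Put $y=(f+f')/\sqrt2$ and $\tilde z_i=Q_iz_{i+1}$. For $i<T$, let $\Theta_1[i]$ be the distance to the line through $y$ and $\tilde z_i$. For $i\ge T$, let it vanish. This is a $(1,1)$-problem with constant minimizer $y$.

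For $v\in U_i$, (9) gives
$$\langle Q_iv,y\rangle=\langle v,z_T\rangle=\langle v,z_{i+1}\rangle=\langle Q_iv,\tilde z_i\rangle.$$
Hence $\tilde z_i$ is the projection of $y$ onto $Q_iU_i$, and the line is orthogonal to that subspace. At $Q_iv$, the function therefore has the value $\|v-z_{i+1}\|$, and the returned subgradient is the image under $Q_i$ of the reference subgradient.

By induction, agent 1 sees the same values and inner products as in the reference run. Its vectors at time $i$ are the images under $Q_i$ of the reference vectors.

*(Step 4: The error of agent 2):* On $\mathcal G_D$, the estimate $h_2[i]$ for $i\in W_j$ is a combination of vectors sent before time $jD$. It is thus orthogonal to $f'$ and $f_j$.

Since $\|y-\tilde z_i\|\le1$, the unit direction of the line has component at least $1/\sqrt2$ along $f'$. The vector $h_2[i]-\tilde z_i$ is orthogonal to $f'$, so
$$\ell[i]^2\ge\tfrac12\|h_2[i]-\tilde z_i\|^2\ge\tfrac12\langle\tilde z_i,f_j\rangle^2=\tfrac12\langle z_{i+1},\alpha_j\rangle^2=\frac{\beta\,|S_j\cap[0,i]|^2}{352\,TD}.$$
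Sum over $i\in S_j$ and then over the $T/D$ epochs. The mean of $|S_j|$ is at least $D/4$, so convexity gives
$$\sum_{i<T}\ell[i]^2\ge\frac\beta{352\,TD}\sum_j\frac{|S_j|^3}3\ge\frac\beta{352\,TD}\cdot\frac{TD^2}{192}=\frac{\beta D}{67584}.\qquad∎$$

## References

[1] R. L. G. Cavalcante, A. Rogers, N. R. Jennings, and I. Yamada, "Distributed asymptotic minimization of sequences of convex functions by a broadcast adaptive subgradient method," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

[2] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, vol. 25, no. 7/8, 2004.

[3] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, 1969.

[4] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Trans. Signal Process.*, vol. 57, no. 7, 2009.

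[5] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, 2015.

[6] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[7] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] M. Sellke, "Chasing convex bodies optimally," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

[10] Y. Cai *et al.*, "Efficient online inverse optimization with $O(d)$ regret," arXiv:2609.13440.

[11] D. Drusvyatskiy, M. Fazel, and S. Roy, "An optimal first order method based on optimal quadratic averaging," *SIAM J. Optim.*, vol. 28, no. 1, 2018.

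[12] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187.

[13] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Math. Oper. Res.*, vol. 26, no. 2, 2001.

[14] S. Nakamoto, "Bitcoin: A peer-to-peer electronic cash system," 2008.

[15] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, no. 6, 2002.

[16] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[18] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. Conf. Learning Theory*, 2022.
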